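# A One-Lemma Approach to Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Syed and Schapire [1] for the MWAL algorithm, which learns a policy from an expert's demonstrations when the reward function is unknown. The usual proof combines a regret theorem, a reduction from regret to the value of a game, and Hoeffding's inequality. We show that Hoeffding's inequality suffices, once it is stated under the hypothesis that its proof actually uses. We prove this version in a few lines and apply it twice: to the expert's random trajectories, and to a uniformly random feature. All the approximation errors of the original theorem are covered, with their original coefficients. We also show by example that the printed theorem needs a correction to one numerical constant. It holds for the printed algorithm when a denominator 3 is replaced by 4, and it holds with all of its printed constants when a division by 4 is deleted from the algorithm.

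## 1 Introduction

It is often easier to demonstrate a task than to write down a reward function for it. In the framework of Abbeel and Ng [2], an apprentice watches an expert, knowing only that the reward is close to a linear combination of $k$ given features. Syed and Schapire [1] cast this problem as a zero-sum game and solved it with multiplicative weights. Their main theorem says that after $O(\ln k)$ iterations the apprentice's value exceeds the expert's by at least the value of the game, less a small error.

Their analysis builds on the regret theorem of Freund and Schapire [3].¹ The shortest derivation we know is that of Zahavy *et al* [4], which quotes a regret bound, assumes exact computations and leaves the constants unspecified. A complete proof along those lines has four parts: the regret theorem, the reduction from regret to the game value, a concentration inequality for the expert's sample, and a treatment of estimated payoffs, which can leave the range that the regret theorem assumes.

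In this paper we make the concentration inequality do the work of all four. Hoeffding's proof [5] does not need independence. It needs only that each summand have nonpositive mean after reweighting by the exponential of the preceding sum. If the source of randomness is a uniformly chosen feature, this reweighting produces exactly MWAL's weights, and MWAL's planning step supplies the required inequality. So the apprentice falls short on a random feature with probability less than $1/k$, which means that it falls short on none. The proof is self-contained, and uses no regret theorem, relative entropy or minimax theorem.

The theorem of [1] cannot be proved exactly as printed, because it is false by a constant factor (Section 6). We prove it under each of three alternative corrections, each of which changes one number. Its asymptotic content is unaffected.

The link between multiplicative weights and tail bounds is well known. The computation in our lemma is Hoeffding's, and it also drives the textbook analysis of exponential weights [6, Theorem 2.2]. The closest work is that of Young [7], who obtained a game-solving algorithm, allowing an approximate oracle, by derandomizing Hoeffding's bound. Driving the fraction of bad indices below $1/k$ is familiar from the analysis of AdaBoost [8], from which Schapire and Freund [9] recover a case of Hoeffding's inequality. Broader connections between regret and concentration appear in [10, 11]. What we add is a formulation in which a single computation handles sampling, optimization and inexact estimates, together with the results on the constants.

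## 2 Preliminaries

We keep the setting of [1]. An MDP\R is a finite Markov Decision Process with discount factor $\gamma\in[0,1)$ and a given initial state distribution, which has features $\boldsymbol\phi:\mathcal S\to[-1,1]^k$ in place of a reward function. The true reward $R^*$ is unknown. The *value* and *feature expectations* of a policy $\pi$ are

$$V(\pi)=E\Big[\sum_{t\ge0}\gamma^tR^*(s_t)\,\Big|\,\pi\Big],\qquad \boldsymbol\mu(\pi)=E\Big[\sum_{t\ge0}\gamma^t\boldsymbol\phi(s_t)\,\Big|\,\pi\Big].$$

Both extend linearly to mixtures of policies. Let $\Psi$ be the set of mixtures of deterministic stationary policies, and let $\mathbb S^k$ be the probability simplex in $\mathbb R^k$. The *representation error* is

$$\epsilon_R=\min_{\mathbf w\in\mathbb S^k}\max_s|R^*(s)-\mathbf w\cdot\boldsymbol\phi(s)|,$$

and we write $\mathbf w^*$ for a minimizer.

The expert follows a policy $\pi_E$, with $\boldsymbol\mu_E=\boldsymbol\mu(\pi_E)$. We observe $m$ independent trajectories $(s^j_0,\dots,s^j_H)$ of $\pi_E$, and form

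$$\hat{\boldsymbol\mu}_E=\frac1m\sum_{j=1}^m\mathbf z_j,\qquad \mathbf z_j=\sum_{t=0}^H\gamma^t\boldsymbol\phi(s_t^j).$$

The *game value* is $v^*=\max_{\psi\in\Psi}\min_{\mathbf w\in\mathbb S^k}\mathbf w\cdot(\boldsymbol\mu(\psi)-\boldsymbol\mu_E)$, and we write $\psi^*$ for a maximizer.

## 3 Review of the MWAL Algorithm

MWAL keeps a distribution over the features. In each iteration it plans for the corresponding reward, and then moves weight toward the features on which it does worst relative to the expert.

---

**Algorithm 1** MWAL (Syed and Schapire [1])

1. Put $\beta=\big(1+\sqrt{2\ln k/T}\big)^{-1}$, and let $\mathbf w^{(1)}$ be uniform.
2. For $t=1,\dots,T$, carry out lines 3–6.
3. Find a policy $\hat\pi^{(t)}$ whose value under the reward $\mathbf w^{(t)}\cdot\boldsymbol\phi$ is within $\epsilon_P$ of optimal.
4. Find $\hat{\boldsymbol\mu}^{(t)}$ with $\|\hat{\boldsymbol\mu}^{(t)}-\boldsymbol\mu^{(t)}\|_\infty\le\epsilon_F$, where $\boldsymbol\mu^{(t)}=\boldsymbol\mu(\hat\pi^{(t)})$.
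5. Put $\widetilde{\mathbf G}^{(t)}(i)=\big((1-\gamma)(\hat{\boldsymbol\mu}^{(t)}(i)-\hat{\boldsymbol\mu}_E(i))+2\big)/4$.
6. Define $\mathbf w^{(t+1)}\in\mathbb S^k$ by $\mathbf w^{(t+1)}(i)\propto\mathbf w^{(t)}(i)\,\beta^{\widetilde{\mathbf G}^{(t)}(i)}$.
7. Output the uniform mixture $\overline\psi$ of $\hat\pi^{(1)},\dots,\hat\pi^{(T)}$.

---

The guarantee printed in [1] is the following.

**Statement 1 (Syed and Schapire [1, Theorem 2]).** *Let $\epsilon',\epsilon_H>0$, $0<\delta<1$ and $H\ge\frac1{1-\gamma}\ln\frac1{\epsilon_H(1-\gamma)}$. Suppose that*

$$T\ge\frac{9\ln k}{2(\epsilon'(1-\gamma))^2},\tag{1}$$

$$m\ge\frac2{(\epsilon'(1-\gamma))^2}\ln\frac{2k}\delta,\tag{2}$$

$$\epsilon'\le\frac{\epsilon-(2\epsilon_F+\epsilon_P+2\epsilon_H+2\epsilon_R/(1-\gamma))}3.\tag{3}$$

*Then, with probability at least $1-\delta$, the output of MWAL satisfies*

$$V(\overline\psi)\ge V(\pi_E)+v^*-\epsilon.\tag{4}$$

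## 4 Apprenticeship Learning via Concentration

Our only tool is the following form of Hoeffding's inequality. Condition (5) takes the place of independence. The summands $X_t$ need only be dominated by variables $Y_t$ of known range, and this will take care of inexact estimates.

**Lemma 1.** *Let $\lambda>0$ and $0<p<1$. Let $X_t\le Y_t$, for $t=1,\dots,n$, be random variables on a finite probability space, and put $S_t=X_1+\dots+X_t$, with $S_0=0$. Suppose that each $Y_t$ takes its values in an interval of length $2c$, and that*

$$E\big[Y_t\,e^{\lambda S_{t-1}}\big]\le0.\tag{5}$$

*Then*

$$\Pr\left(\frac{S_n}n>\frac{\ln(1/p)}{\lambda n}+\frac{\lambda c^2}2\right)<p.$$

*Proof.* Let $f(u)=\ln E[e^{\lambda S_{t-1}+uY_t}]$. Then $f'(u)$ and $f''(u)$ are the mean and variance of $Y_t$ when the probabilities are reweighted by $e^{\lambda S_{t-1}+uY_t}$. So $f'(0)\le0$ by (5), and $f''\le c^2$ because $Y_t$ stays within $c$ of a constant. By Taylor's theorem,

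$$\ln E[e^{\lambda S_t}]\le f(\lambda)\le f(0)+\lambda f'(0)+\frac{\lambda^2c^2}2\le\ln E[e^{\lambda S_{t-1}}]+\frac{\lambda^2c^2}2.\tag{6}$$

Hence $E[e^{\lambda S_n}]\le e^{n\lambda^2c^2/2}$. On the event in question, the positive variable $e^{\lambda S_n}$ strictly exceeds $1/p$ times its mean. By Markov's inequality this has probability less than $p$. ∎

## 5 The Performance Guarantee for the MWAL Algorithm

We now state the main result. Parts (a) and (b) concern the algorithm exactly as printed, and part (c) keeps conditions (1)–(3) exactly as printed.

**Theorem 2.** *Statement 1 is true after any one of the following changes:*

*(a) the denominator 3 in (3) is replaced by 4;*

*(b) the right side of (1) is multiplied by 4;*

*(c) the division by 4 in line 5 of Algorithm 1 is deleted.*

In all the proofs below we measure cumulative quantities in units of $1/(1-\gamma)$. That is, we multiply values, feature expectations and their estimates, $\mathbf z_j$, $v^*$ and $\epsilon,\epsilon',\epsilon_F,\epsilon_P,\epsilon_H$ by $1-\gamma$. Every $\boldsymbol\mu(\pi)$ and $\mathbf z_j$ then lies in $[-1,1]^k$, the factors $1-\gamma$ disappear from (1)–(3), and $\gamma^H\le e^{-(1-\gamma)H}\le\epsilon_H$. Write

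$$x=\sqrt{\frac{2\ln k}T},\qquad\eta=\frac{\ln(1+x)}4,\qquad\mathbf g_t=\boldsymbol\mu^{(t)}-\boldsymbol\mu_E,\qquad\hat{\mathbf g}_t=\hat{\boldsymbol\mu}^{(t)}-\hat{\boldsymbol\mu}_E.$$

Condition (1) now reads $x\le2\epsilon'/3$. We use two facts about the algorithm:

$$\mathbf w^{(t)}(i)\propto\exp\Big(-\eta\sum_{s<t}\hat{\mathbf g}_s(i)\Big),\qquad\qquad\mathbf w^{(t)}\cdot\mathbf g_t\ge v^*-\epsilon_P.\tag{7}$$

The first is the update rule. The second holds because, under the reward $\mathbf w^{(t)}\cdot\boldsymbol\phi$, the policy $\hat\pi^{(t)}$ is at most $\epsilon_P$ worse than $\psi^*$.

*Proof of (a) and (b).* Let $\overline{\mathbf g}=\frac1T\sum_t\mathbf g_t=\boldsymbol\mu(\overline\psi)-\boldsymbol\mu_E$. Since $V(\overline\psi)-V(\pi_E)\ge\mathbf w^*\cdot\overline{\mathbf g}-2\epsilon_R$, it suffices to show that

$$v^*-\overline{\mathbf g}(i)\le\epsilon-2\epsilon_R\quad\text{for every feature }i.\tag{8}$$

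If $k=1$, this follows from (7). It is also trivial if $3\epsilon'\ge2$, since its left side is at most $\boldsymbol\mu(\psi^*)(i)-\boldsymbol\mu(\overline\psi)(i)\le2$. So assume that $k\ge2$ and $\epsilon'<2/3$, which gives $0<x<4/9$.

*Random trajectories.* For each feature $i$ and each sign, apply Lemma 1 to $X_j=Y_j=\pm(\mathbf z_j(i)-E\,\mathbf z_j(i))$, with $c=1$, $\lambda=\epsilon'$ and $p=\delta/(2k)$. Independence gives (5), and by (2) the threshold in the lemma is at most $\epsilon'$. Also $\|E\,\mathbf z_j-\boldsymbol\mu_E\|_\infty\le\gamma^{H+1}\le\epsilon_H$. So, by a union bound, with probability at least $1-\delta$,

$$\|\hat{\mathbf g}_t-\mathbf g_t\|_\infty\le\rho\triangleq\epsilon_F+\epsilon_H+\epsilon'\quad\text{for all }t.$$

*A random feature.* Fix any sample and any run of the algorithm for which this bound holds. Draw $I$ uniformly from $\{1,\dots,k\}$, and put

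$$Y_t=v^*-\epsilon_P-\mathbf g_t(I),\qquad X_t=v^*-\epsilon_P-\rho-\hat{\mathbf g}_t(I),$$

so that $X_t\le Y_t\le X_t+2\rho$. By the first half of (7), $e^{\eta S_{t-1}}$ is proportional to $\mathbf w^{(t)}(I)$. The second half of (7) is therefore exactly condition (5) with $\lambda=\eta$.

Apply Lemma 1 with $c=2$ and $p=1/k$. An event of probability less than $1/k$ contains no feature, so for every value of $I$,

$$\frac{S_T}T\le\frac{\ln k}{\eta T}+2\eta=\frac{2x^2}{\ln(1+x)}+\frac{\ln(1+x)}2\le x(2+x)+\frac x2\le3x,\tag{9}$$

where we used $2x/(2+x)\le\ln(1+x)\le x$. Averaging $Y_t\le X_t+2\rho$ over $t$ gives

$$v^*-\overline{\mathbf g}(I)\le2\epsilon_F+\epsilon_P+2\epsilon_H+2\epsilon'+S_T/T.\tag{10}$$

In case (a) we have $3x\le2\epsilon'$, and in case (b) we have $3x\le\epsilon'$. In both cases (8) follows. ∎

### 5.1 When there are no demonstrations

Without an expert there is no sampling error, and Corollary 1 of [1] needs no correction.

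**Corollary 1.** *Run Algorithm 1 with $\hat{\boldsymbol\mu}_E=\mathbf 0$, and let $v^*=\max_{\psi\in\Psi}\min_{\mathbf w\in\mathbb S^k}\mathbf w\cdot\boldsymbol\mu(\psi)$. If (1) holds, and (3) holds with $\epsilon_H=0$, then $V(\overline\psi)\ge v^*-\epsilon$.*

*Proof.* Repeat the proof above with $\boldsymbol\mu_E=\mathbf 0$, $V(\pi_E)=0$ and $\rho=\epsilon_F$, omitting the trajectories. The terms $2\epsilon_H+2\epsilon'$ drop out of (10), and $S_T/T\le3x\le2\epsilon'$. ∎

### 5.2 Keeping the printed constants

We took $c=2$ above because $\mathbf g_t$ is a difference of two vectors in $[-1,1]^k$. But one of them, $\boldsymbol\mu_E$, is the same in every iteration, and its contribution telescopes. This lets us take $c=1$.

*Proof of Theorem 2(c).* Now $\eta=\ln(1+x)$, and the proof is unchanged except for (9). By (10), it suffices to show that $S_T/T\le3x/2$, since $3x/2\le\epsilon'$.

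Put $U=\boldsymbol\mu_E(I)$ and $F_t=\ln E[e^{\eta S_t}]$. Then

$$F_t-\eta\,\mathbf w^{(t+1)}\cdot\boldsymbol\mu_E\;\le\;\ln E\big[e^{\eta(S_t-U)}\big]\;\le\;F_{t-1}-\eta\,\mathbf w^{(t)}\cdot\boldsymbol\mu_E+\frac{\eta^2}2.$$

The left inequality is Jensen's, under the distribution $\mathbf w^{(t+1)}$. The right one is the Taylor step in (6) with $Y_t-U=v^*-\epsilon_P-\boldsymbol\mu^{(t)}(I)$ in place of $Y_t$. For this variable $c=1$ and $f'(0)\le-\mathbf w^{(t)}\cdot\boldsymbol\mu_E$.

Sum over $t$. Since $\mathbf w^{(1)}$ is uniform, $\|\mathbf w^{(T+1)}-\mathbf w^{(1)}\|_1\le2(1-1/k)\le2\ln k$, and so $F_T\le T\eta^2/2+2\eta\ln k$. For every value of $I$ we have $\eta S_T\le F_T+\ln k$. As $9/11\le\eta/x\le1$, we conclude that

$$\frac{S_T}T\le x\left(\frac x{2\eta}+\frac\eta{2x}+x\right)\le x\left(\frac{101}{99}+\frac49\right)<\frac{3x}2.\qquad∎$$

## 6 When nothing is changed

In this section we show that some correction is necessary. The example plays no part in the proof of Theorem 2. The idea is that an unlucky sample can cost nearly $2\epsilon'$, while the slow growth of one small weight costs nearly $4\epsilon'/3$ more. Together these exceed the allowance of $3\epsilon'$.

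**Theorem 3.** *Statement 1 is false as printed, even when $\epsilon_F=\epsilon_P=\epsilon_R=0$.*

*Proof.* We use the units and notation of Section 5, with $\eta=\frac14\ln(1+x)$. Take

$$k=10^{21},\quad T=10^6,\quad\gamma=0.99,\quad\epsilon'=\frac{3x}2<0.015,\quad\epsilon_H=0.01\,\epsilon',\quad\epsilon=3.02\,\epsilon'.$$

Take any admissible $H$, let $m$ be large, and put $\delta=2k\,e^{-m\epsilon'^2/2}$. Then (1)–(3) hold with equality.

The MDP\R has a start state with features $\mathbf 0$, three absorbing states, and two actions. Let $\mathbf u=(-1,1,\dots,1)$. From the start state, action $A$ leads to the absorbing states with features $\mathbf u$ and $-\mathbf u$, each with probability $1/2$. Action $B$ leads to the absorbing state with features $\mathbf b=(-1,0.01,\dots,0.01)$. Thus $\boldsymbol\mu(A)=\mathbf 0$ and $\boldsymbol\mu(B)=\gamma\mathbf b$.

The true reward is the first feature and the expert plays $A$, so $V(\pi_E)=v^*=0$. If MWAL chooses $B$ in $N$ iterations, then $V(\overline\psi)=-\gamma N/T$.

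We have $\hat{\boldsymbol\mu}_E=d\,\mathbf u$, where $d=(\gamma-\gamma^{H+1})\sigma$ and $\sigma$ is the mean of $m$ independent fair signs. Cramér's theorem [12, Section 2.2] states in this case that, for $0<a<1$,

$$\lim_{m\to\infty}-\frac1m\ln\Pr(\sigma\ge a)=\frac{1+a}2\ln(1+a)+\frac{1-a}2\ln(1-a).$$

The right side equals $\sum_{j\ge1}a^{2j}/(2j(2j-1))\le a^2/(2(1-a^2))$, which is less than $0.46\,\epsilon'^2$ for $a=0.95\,\epsilon'$. So for large $m$ the event $\sigma\ge0.95\,\epsilon'$ has probability greater than $\delta$. On this event $d\ge0.93\,\epsilon'$, and we show that $\gamma N/T>\epsilon$, so that (4) fails.

This is clear if $A$ is never chosen. Otherwise let $t+1$ be the last iteration that chooses $A$, and let $n$ be the number of earlier iterations that choose $B$. Features $2,\dots,k$ have equal weights, and $A$ is optimal only if $\mathbf w^{(t+1)}\cdot\mathbf b\le0$. By (7),

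$$\exp\big(\eta\,(1.01\,\gamma n-2td)\big)=\frac{\mathbf w^{(t+1)}(1)}{\mathbf w^{(t+1)}(2)}\ge0.01\,(k-1)\ge k^{0.9}.$$

Since $\eta\le x/4$, we have $0.9\ln k/\eta\ge1.8\,xT=1.2\,\epsilon'T$. Hence $1.01\,\gamma n\ge1.86\,\epsilon't+1.2\,\epsilon'T$. Finally, $N=n+(T-1-t)$ and $1.01\,\gamma\ge1.86\,\epsilon'$, so

$$1.01\,\gamma N\ge1.86\,\epsilon'(T-1)+1.2\,\epsilon'T>3.059\,\epsilon'T.$$

Therefore $\gamma N/T>3.02\,\epsilon'=\epsilon$. ∎

## Footnotes

¹ Our description of the original proof follows the main text of [1]. We have not consulted its supplement.
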